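# Learning Balls of Strings from Few Corrections: Bounds in the Radius Alone, Nearly Tight over Two Letters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a correction query, an Oracle either accepts a string or returns a nearest string of the target language for the unit-cost edit distance. Becerra-Bonache, de la Higuera, Janodet and Tantini identified the ball of centre $o$ and radius $r$ over an alphabet $\Sigma$ with $O(|\Sigma|+|o|+r)$ such queries. We show that $O(r+1)$ queries suffice, whatever the centre and the alphabet ($|\Sigma|\ge2$). If the alphabet is fixed and $r$ is polynomially bounded in $|o|$, then $O(\mu/\log\mu)$ queries suffice, where $\mu=\min(|o|,r)\ge2$. Both algorithms are deterministic and run in time polynomial in $|\Sigma|+|o|+r$. We then prove that, over two letters, little more can be gained. For every large enough centre length and radius, an Oracle who chooses among the nearest strings can force $\mu/2^{12\sqrt{\log\mu}}$ queries in the worst case, even on a randomised Learner. Over two letters and for polynomially bounded radii, the query complexity is thus $\mu^{1-o(1)}$.

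**Keywords:** Grammatical Inference, Correction Queries, Edit Distance, Balls of Strings, Query Complexity.

## 1 Introduction

Suppose that you are looking for a Welsh village whose name you have heard only once. You type something plausible, and the search engine suggests another spelling. Now imagine a tolerant engine, which accepts any spelling with at most $r$ mistakes and repairs your attempts just enough to make them acceptable. How many attempts will it take to find the true name? Does the length of the name matter, or the size of the keyboard? And since every reply is a whole string, might a handful of attempts be enough?

This is the problem of learning a *ball of strings* from *correction queries*. Becerra-Bonache, de la Higuera, Janodet and Tantini [1,2] introduced it within Angluin's query model [3]. Their main theorem [1, Theo. 5] concerns *good* balls, whose radius $r$ is bounded by a fixed polynomial in the length of the centre $o$. These are identified in polynomial time with $O(|\Sigma|+|o|+r)$ queries, and we know of no better published bound for unit costs.

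We remove two of the three terms: $O(r+1)$ queries suffice over every alphabet with at least two letters. Over a fixed alphabet, we bring the bound for good balls down to $O(\mu/\log\mu)$, where $\mu=\min(|o|,r)$. Our main result is that, over two letters, the exponent of $\mu$ cannot be lowered, however the radius compares with the length of the centre. It holds in particular when $r\le|o|$, where a correction may retain most of the centre.

The closest other work concerns oracles that return the edit distance to a hidden string. Hu, Li, Woodruff, Zhang and Zhang recover a binary string of length at most $n$ with $n+2$ adaptive queries [4], or $2n+2$ non-adaptive ones [5]. They also observe that $\Omega(n/\log n)$ queries are necessary when each query has polynomially many possible answers. That argument does not apply directly to corrections, which are strings. Most of our effort goes into building centres for which the Oracle can always choose her correction from a short list.

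Several ingredients are borrowed. Our first algorithm builds on the long queries and the centre extraction of [1]. The second uses coin weighing [7,8,9], a family of strings that also appears in [6], and the distinction between periodic and non-periodic factors that is familiar from approximate pattern matching [10]. Our hard centres are nested in the manner of Toeplitz sequences [11].

Sect. 2 fixes the notation. The two algorithms are given in Sect. 3 and Sect. 4, and the lower bound in Sect. 5. We conclude in Sect. 6.

## 2 On Balls, Corrections and Alignments

The alphabet $\Sigma$ is known and has $\sigma\ge2$ letters. The empty string is $\lambda$, and $|x|_a$ counts the occurrences of $a$ in $x$. The *factor* $x[p..p']$ is empty if $p>p'$. We write $u\preceq v$ if $u$ is a subsequence of $v$. Logarithms are in base 2.

The edit distance $d(u,v)$ is the least number of insertions, deletions and substitutions that turn $u$ into $v$. It is at most $\max(|u|,|v|)$. The ball $B_r(o)=\{w:d(o,w)\le r\}$ determines the pair $(o,r)$ [1, Theo. 1]. Given a polynomial $q$, the ball is *$q$-good* if $r\le q(|o|)$. Throughout, $n=|o|$ and $\mu=\min(n,r)$.

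**Definition 1.** In a *correction query* (CQ), the Learner (he) submits a string $w$. The Oracle (she) answers YES if $w\in B_r(o)$. Otherwise she returns a *correction*: a string of the ball, of her choice, at minimum distance from $w$.

**Proposition 1 ([1, Prop. 1 and Theo. 3]).**

1. $d(u,v)\ge|v|-|u|$, with equality iff $u\preceq v$.
2. The corrections of $w\notin B_r(o)$ are exactly the strings $z$ with $d(o,z)=r$ and $d(z,w)=d(o,w)-r$.

Hence, once $r$ is known, any query outside the ball reveals $d(o,w)$.

It is convenient to record an alignment on one of its two strings only.

**Definition 2.** A *labelling of $x$ by $w$* is a string $f\in(\Sigma\cup\{\bot\})^{|x|}$ that becomes a subsequence of $w$ when its $\bot$'s are erased. We fix an occurrence of this subsequence, so that each label other than $\bot$ comes from a definite letter of $w$. Position $p$ is *matched* to that letter if $f[p]=x[p]$, and is *deleted* if $f[p]=\bot$. A matched position costs 0, a deleted one costs 2, and any other costs 1. The least total cost is denoted $\mathrm{cost}(x,w)$.

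A labelling with $D$ deletions and $S$ substitutions leaves $|w|-|x|+D$ letters of $w$ to be inserted. Therefore

$$d(x,w)=|w|-|x|+\mathrm{cost}(x,w).\tag{1}$$

E.g., $aab\bot$ labels $abba$ by $aab$ at cost 3, and $d(abba,aab)=2$. Notice that $0\le\mathrm{cost}(x,w)\le2|x|$, and that erasing letters from $w$ cannot lower the cost.

## 3 Learning Balls with O(r+1) Corrections

We first measure the ball, by adapting Lemmas 2 and 3 of [1].

**Lemma 1.** With $O(\min(\sigma,r+1)+\log\log(r+4))$ CQ, the Learner finds $n$, $r$ and a string $z$ such that $o\preceq z$ and $|z|=n+r$.

*Proof.* The query $\lambda$ yields $e=\max(0,n-r)$: this is 0 if the answer is YES, and the length of the correction otherwise. The lengths of the strings in the ball fill the interval $[e,n+r]$, and $n+r\le e+2r$.

Let $A$ list the letters of $\Sigma$. Every string of length at most $N$ is a subsequence of $A^N$. Submit $A^N$ for $N=e+2^{2^i}$, $i=0,1,\dots$, until the answer is a string $z$ shorter than $N$. This happens at the latest when $N>n+r$, so after $O(\log\log(r+4))$ queries and with $N=O(n+r^2+1)$. If $|z|<n+r$, the ball contains a string of length $|z|+1\le N$, which is closer to $A^N$ than $z$ is. So $|z|=n+r$, and $o\preceq z$ by Prop. 1.

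If $e>0$, we now know $n-r$ and $n+r$. Otherwise $n\le r$. Choose a set $\Gamma$ of between 2 and $\min(\sigma,2r+2)$ letters that contains those of $z$. For $c\in\Gamma$, let $z_c$ be the correction of $c^N$. As $d(u,c^N)=N-|u|_c$ whenever $|u|\le N$, Prop. 1 gives $|z_c|_c=|o|_c+r$. The sum over $\Gamma$ is $n+|\Gamma|r$, which together with $n+r$ determines $n$ and $r$. ∎

From now on, $N=n+r+1$. Two more queries reveal all but at most $2r$ letters of the centre.

**Lemma 2.** With 2 CQ, the Learner finds a set $U$ of at most $\min(n,2r)$ positions, and the letter $o[p]$ for every $p\notin U$.

*Proof.* Let $x$ be the correction of $a^n$, or $a^n$ itself if the answer is YES. We claim that $x$ is obtained from $o$ by replacing at most $r$ letters by $a$. Since $d(o,a^n)=n-|o|_a$, this is clear if the answer is YES. Otherwise,

$$n-|o|_a-r=d(x,a^n)\ge\max(|x|,n)-|x|_a .$$

But $r$ operations turn $o$ into $x$, and each adds at most one $a$. So each adds exactly one, and $|x|\le n$. None of them is then a deletion, and consequently none is an insertion. This proves the claim.

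Obtain $x'$ from $b^n$ in the same way, with $b\ne a$, and let $U$ be the set of positions where $x$ and $x'$ differ. Then $|U|\le\min(n,2r)$. As $x[p]\in\{o[p],a\}$ and $x'[p]\in\{o[p],b\}$, both equal $o[p]$ when they agree. ∎

For instance, with the ball $B_1(abbab)$, we might get $x=aabab$ and $x'=abbbb$. The centre is then of the form $a?b?b$.

**Lemma 3.** For any string $w$, 2 CQ decide whether $o\preceq w$.

*Proof.* We may assume $n\ge1$. Take two letters $a\ne b$. The strings $a^Nw$ and $b^Nw$ are too long to be in the ball, so their corrections give their distances to $o$. By Prop. 1, we learn whether they contain $o$ as a subsequence. Both do if $o\preceq w$. Conversely, one of the two letters differs from $o[1]$, and if $c$ is that letter then $o\preceq c^Nw$ implies $o\preceq w$. ∎

It remains to scan $z$, consulting the Oracle only at the positions of $U$.

**Algorithm 1.** Identification over any alphabet

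1. Compute $n,r,z,U$ (Lemmas 1 and 2). Set $u\leftarrow\lambda$ and $s\leftarrow z$.
2. While $|u|<n$:
   - write $s=cs'$ with $c\in\Sigma$, and let $p=|u|+1$;
   - if ($p\notin U$ and $o[p]=c$) or ($p\in U$ and $o\not\preceq us'$), set $u\leftarrow uc$;
   - set $s\leftarrow s'$.
3. Return $(u,r)$.

**Theorem 1.** Over any alphabet with at least two letters, every ball $B_r(o)$ is identified with $O(r+1)$ CQ, where the constant is absolute. The time is polynomial in $\sigma+|o|+r$.

*Proof.* We maintain that $o=uv$ with $v\preceq s$. Notice that $o\preceq us'$ iff $v\preceq s'$. So if $c$ is appended to $u$, then $v$ begins with $c$, and if it is not, then $v\preceq s'$. In both cases the invariant is preserved.

At most $|U|\le2r$ tests are followed by appending a letter. Every other test lowers $|s|-|v|$, which starts at $r$, never increases and is never negative. So there are at most $3r$ tests, and Lemmas 1–3 give the bound. All the queries have polynomial length. ∎

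## 4 Identifying Many Letters with One Correction

In this section the alphabet is fixed, and constants may depend on $\sigma$. Let $k=|U|\le2\mu$. The Learner knows every $|o|_c$, from the corrections of the strings $c^N$.

We would like to guess many letters at once and be told how many guesses are right. The obstacle is that an alignment may slide a wrong guess to a place where it is right. We shall therefore tie each guess to a known factor that cannot slide. To find such factors, we first need access to arbitrary positions.

**Lemma 4.** Each of the following takes $O(\log^2(k+2))$ CQ:

1. counting every letter in a given prefix $o[1..p]$, and hence reading $o[p]$;
2. deciding whether $o[p..p']$ equals a given string $X$.

*Proof.* Let $Z_c$ be the $n$-th power of a list of the letters other than $c$, and let $P_{c,i}=(Z_cc)^{i-1}Z_c$ (a special case of the strings of [6, Lemma 3]). A string of length at most $n$ is a subsequence of $P_{c,i}$ iff it has fewer than $i$ letters $c$.

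Let $p$ be the position of the $i$-th $c$ from the left, and $p'$ that of the $j$-th $c'$ from the right. The longest prefix of $o$ that is a subsequence of $P_{c,i}$ is $o[1..p-1]$. The longest such suffix for $P_{c',j}$ is $o[p'+1..n]$. Hence

$$o\preceq P_{c,i}\,X\,P_{c',j}\iff o[p..p']\preceq X.\tag{2}$$

With $X=\lambda$, Lemma 3 thus compares the positions of any two occurrences given by their letters and ranks.

For item 1, let $\pi_c$ count the $c$'s at positions $\le p$ outside $U$. Call *candidates* the occurrences of $c$ whose ranks lie in $(\pi_c,\pi_c+k]$. The prefix consists of the first $\pi_c$ occurrences of each $c$, together with the $p-\sum_c\pi_c$ leftmost candidates. The candidates form $\sigma$ sorted lists of length at most $k$. We can find the rank of one candidate among all of them by a binary search in each other list. An outer binary search then tells how many candidates of a given list belong to the prefix.

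For item 2, we may assume $|X|=p'-p+1\ge1$. Item 1 gives the letters and ranks at $p$ and $p'$, and we apply (2). ∎

If $k<32$, Lemma 4 finishes the job with $O(1)$ queries. So assume $k\ge32$, and put $G=\lfloor k^{1/5}\rfloor$ and $\Delta=2G\sigma+1$.

A string $y$ has *period* $\pi\ge1$ if $y[i]=y[i+\pi]$ whenever both letters exist. It is *simple* if it has a period $\pi\le\Delta$. Factors of simple strings are simple, and so are all strings of length at most $\Delta$.

A position $p$ is a *$b$-peg* if $o[p]=b$ and, on each side of $p$, at least $G$ other $b$'s lie at distance less than $\Delta$. Among any $\Delta$ consecutive letters, some letter occurs $2G+1$ times, and the middle one of these occurrences is a peg.

**Definition 3.** An *anchor of colour $b$* is an interval $[p,p']$ whose ends are $b$-pegs and such that $o[p..p']$ is not a concatenation of at most $2\Delta^2$ simple strings.

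**Lemma 5.** From any position, with $O(G^3\log^3k)$ CQ, the Learner reads a factor of $o$ that either reaches the end of $o$ or contains an anchor, which he locates.

*Proof.* He repeatedly reads the longest simple factor that starts at the current position. Call it a *segment*.

To find a segment, he reads $2\Delta$ letters by Lemma 4. If $o$ ends or these letters do not form a simple string, he is done. Otherwise let $\pi$ be their least period. By the theorem of Fine and Wilf [12], a string of length at least $\pi+\pi'$ with periods $\pi$ and $\pi'$ has period $\gcd(\pi,\pi')$. So any period $\pi'\le\Delta$ of a longer factor from the same position is a multiple of $\pi$, and that factor has period $\pi$.

It thus suffices to find where $o$ first departs from the periodic continuation, if it does. That position is either in $U$, or is the first position outside $U$ at which the known letter disagrees. A binary search among these possibilities takes $O(\log k)$ factor tests. So a segment costs $O(G\log^3k)$ CQ.

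Unless $o$ ends, he reads $(\sigma+1)(2\Delta^2+2)$ segments. Each has length at least $\Delta$, and so displays a peg. Choose one peg in every $(2\Delta^2+2)$-th segment. Two of these $\sigma+1$ pegs, say $p<p'$, carry the same letter. The interval $[p,p']$ contains the starting positions of at least $2\Delta^2+2$ consecutive segments. By maximality, no simple factor contains two of them. Hence $[p,p']$ is an anchor. ∎

A *head of colour $b$* is an interval $[s,t]$ such that $[s,t-1]$ contains an anchor of colour $b$, and the Learner knows $o[s..t-1]$ and $|o[1..s-1]|_b$. The letter to be read is $o[t]$.

**Lemma 6.** Let $[s_1,t_1],\dots,[s_m,t_m]$ be disjoint heads of colour $b$, listed from left to right, with $m\le G$. Let $a\ne b$ and $c\ne a$. One CQ gives the number of $j$ such that $o[t_j]=c$.

*Proof.* Put $s_{m+1}=n+1$. The numbers $|o[t_j..s_{j+1}-1]|_b$ are known. If $c=b$, first discard the heads for which this number is 0, since their guess is wrong, and renumber the others. Let $\beta_0=|o[1..s_1-1]|_b$. For $j\ge1$, let $\beta_j=|o[t_j..s_{j+1}-1]|_b$, decreased by one if $c=b$. The query is

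$$w=F_0X_1F_1\cdots X_mF_m,\qquad X_j=o[s_j..t_j-1]\,c,\qquad F_j=a^N(ba^N)^{\beta_j}.$$

It lies outside the ball, so the Learner obtains $\mathrm{cost}(o,w)$ by (1). Moreover $|w|_b=|o|_b$, and each $b$ of $o[s_j..t_j-1]$ has the same rank among the $b$'s of $o$ as its copy has in $w$.

The cost of a labelling of $o$ is $n$, minus the number of matches, plus the number of deletions. So it equals the known quantity $n-|o|_a-(|w|-|w|_a)$, plus a *loss* that counts

- the unmatched $a$'s of $o$,
- the unmatched letters of $w$ other than $a$, and
- the deleted positions of $o$.

Let $e$ be the number of wrong guesses. We show that the least loss is $e$.

*Claim 1: a loss of $e$ is achievable.* Match each $o[s_j..t_j-1]$ with its copy. Match the final $c$ of $X_j$ with $t_j$ if the guess is right, and skip it otherwise. The stretch of $o$ left for $F_j$ contains at least $\beta_j$ letters $b$. Match $\beta_j$ of them, and label its other positions with $a$. Only the $e$ skipped letters contribute to the loss.

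*Claim 2: no loss is smaller.* Suppose that a labelling has loss less than $e$. Call head $j$ *intact* if all the letters of $X_j$ other than $a$ are matched, and no position between their partners is deleted. The heads that are not intact contribute distinct units to the loss. So some intact head $j$ carries a wrong guess.

Index the letters of $X_j$ by $s_j,\dots,t_j$. If the letter of index $i$ is not $a$, write $i+\delta(i)$ for its partner in $o$. As nothing is deleted between these partners, $\delta$ is non-increasing.

Fewer than $G$ letters $b$ are unmatched in $w$, and equally many are unmatched in $o$. So the ranks of two matched $b$'s differ by less than $G$. If $[p,p']$ is the anchor of the head, the definition of a peg gives $|\delta(p)|,|\delta(p')|<\Delta$. By monotonicity, $|\delta|<\Delta$ throughout $[p,p']$.

Suppose that $\delta$ never vanishes on $[p,p']$. Cut this interval into at most $2\Delta$ intervals $J$, on each of which $\delta$ has a constant value $\delta_J\neq0$ wherever it is defined. For $i\in J$, $o[i]\ne a$ implies $o[i+\delta_J]=o[i]$. So along each progression of step $\delta_J$ in $J$, the letter changes at most once. Hence at most $|\delta_J|$ indices $i$ satisfy $i,i+|\delta_J|\in J$ and $o[i]\ne o[i+|\delta_J|]$. Cutting $J$ after each of them gives at most $\Delta$ factors of period $|\delta_J|$. Altogether, $o[p..p']$ is cut into at most $2\Delta^2$ simple strings, contrary to Definition 3.

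So $\delta(i)=0$ for some $i<t_j$. Let $i'$ be the next index of a letter of $X_j$ other than $a$. Its partner lies in $(i,i']$, and $o$ has only $a$'s strictly between $i$ and $i'$. Thus $\delta(i')=0$. Repeating the argument gives $\delta(t_j)=0$, that is, $o[t_j]=c$. This is a contradiction. ∎

Such counts are exactly what coin weighing requires.

**Proposition 2 ([7,8]; see [9] for polynomial-time decoding).** For $G\ge2$, an unknown vector of at most $G$ bits can be determined, deterministically and in time polynomial in $G$, from $O(G/\log G)$ sums over chosen subsets of its coordinates.

**Algorithm 2.** Identification over a fixed alphabet

1. Compute $n,r,U$ and the numbers $|o|_c$. If $k<32$, read the positions of $U$ by Lemma 4 and return $(o,r)$.
2. Cut $[1,n]$ into $G$ intervals, called *zones*, each with at most $\lceil k/G\rceil$ positions of $U$.
3. At the start of each zone, count the letters of the preceding prefix (Lemma 4) and apply Lemma 5.
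4. While some zone contains an unknown letter:
   - in each such zone, take the head that runs from its start to its first unknown position;
   - for each colour $b$, choose $a\ne b$, and for each $c\ne a$ find the heads of colour $b$ whose unknown letter is $c$ (Lemma 6 and Prop. 2);
   - the other heads of that colour have the letter $a$.
5. Return $(o,r)$.

**Theorem 2.** Over a fixed alphabet with at least two letters, every ball is identified with

$$O\!\left(\frac{\mu}{\log(\mu+2)}+\log\log(r+4)\right)$$

CQ, in time polynomial in $|o|+r$. Given a fixed polynomial $q$, the $q$-good balls with $\mu\ge2$ are identified with $O(\mu/\log\mu)$ CQ.

*Proof.* After step 3, each zone is either entirely known or begins with a known factor that contains an anchor. So the heads of step 4 exist, and they are disjoint. Lemma 6 applies to any subset of the heads of one colour, and supplies the sums required by Prop. 2.

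Step 1 costs $O(\log\log(r+4))$ CQ, and step 3 costs $O(G^4\log^3k)=O(k/\log k)$. Each iteration of step 4 costs $O(G/\log G)$ and reads one letter in every unfinished zone. There are at most $\lceil k/G\rceil$ iterations, hence $O(k/\log k)$ CQ, with $k\le2\mu$. All the queries have polynomial length.

For good balls, $r\le\max(\mu,q(\mu))$, so the term $\log\log(r+4)$ is absorbed. ∎

## 5 Faced with a Reticent Oracle

In this section, $\Sigma=\{a,b\}$. The Oracle still returns exact corrections, but she chooses them so as to say little.

Her method is the following. We build a large family of centres of length $\ell$ for which every query $w$ has a subsequence $w^*$, of length $\ell^{1+o(1)}$, that lies on a shortest path from *every* centre of the family to $w$. If the radius is at least $\ell$ and $|w^*|$, she can travel from the centre to $w^*$, and then continue towards $w$ by a route that does not depend on the centre.

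### 5.1 A Family of Hard Centres

Fix an even integer $Q\ge4$ and a depth $m\ge1$.

**Definition 4.** The *blocks of level 0* are $E_0^a=aaa$ and $E_0^b=aab$. The *blocks of level $i+1$* are the strings $x_1\cdots x_QE_i^aE_i^b$, where $x_1,\dots,x_Q$ are blocks of level $i$. For $c\in\Sigma$, put $E_{i+1}^c=(E_i^c)^QE_i^aE_i^b$. The set of blocks of level $m$ is $\mathcal F$, and a *window* is a factor, possibly empty, of a string of $\mathcal F$.

There are $2^{Q^i}$ blocks of level $i$, all of length $L_i=3(Q+2)^i$. We write $\ell=L_m$. Three properties follow directly from the definition.

- **(B1)** If a block of level $i$ has the letter $c$ at some position, then so does $E_i^c$.
- **(B2)** For $i<m$, a window of length at least $2L_{i+1}$ contains a block of level $i+1$, and hence both $E_i^a$ and $E_i^b$.
- **(B3)** Every window $y$ satisfies $|y|_b\le(|y|+2)/3$.

Choose a *background* letter $\alpha\in\Sigma$. Let $\bar\alpha$ be the other letter and $T_i=E_i^{\bar\alpha}$. The *marks* of a string of labels $f$ are its labels other than $\alpha$. Its *gain* on a string $y$ of the same length is the cost of $\alpha^{|y|}$ minus the cost of $f$. Only marks contribute to the gain:

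| | on a letter $\bar\alpha$ | on a letter $\alpha$ |
|---|---|---|
| label $\bar\alpha$ | $+1$ | $-1$ |
| label $\bot$ | $-1$ | $-2$ |

By (B1), replacing a block of level $i$ by $T_i$ never lowers the gain. The next lemma says that a few marks, however scattered, can be gathered on a single $T_i$.

**Lemma 7.** Let $y$ be a nonempty concatenation of blocks of level $i$, and let $f\in\{a,b,\bot\}^{|y|}$ have at most $(Q/2)^i$ marks. By erasing some $\alpha$'s from $f$, one obtains a string of length $L_i$ whose gain on $T_i$ is at least that of $f$ on $y$.

*Proof.* For $i=0$, keep only the labels of one block, the one that carries the mark if there is one, and use (B1).

Now let $y$ be made of blocks of level $i+1$, with at most $(Q/2)^{i+1}$ marks. View it as at least $Q$ blocks of level $i$, followed by $E_i^aE_i^b$. Set these last two aside, with their labels.

As long as more than $Q$ blocks remain, they include $Q/2$ disjoint pairs of neighbours. One pair carries at most $(Q/2)^i$ marks, and by induction we may replace it by a single $T_i$. When $Q$ blocks remain, replace each by $T_i$. The result is $T_i^QE_i^aE_i^b=T_{i+1}$. We have erased only $\alpha$'s, and the gain has not decreased. ∎

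### 5.2 On the Useful Length of a Query

We cut a string $w$ into *tokens* and *gaps*. If $\alpha=a$, the tokens are the maximal runs of $b$. If $\alpha=b$, they are the individual letters $a$. The gaps are the possibly empty runs of $\alpha$ between the tokens and at both ends. A *piece* is a factor of $w$ made of whole consecutive tokens and gaps.

Let $g(u)\ge0$ be the largest gain of a labelling by $u$ of any window. Splitting a labelling shows that $g(uv)\le g(u)+g(v)$, and $g(u)=0$ if $u$ is a gap. Put

$$C=24(Q+2)^2\,3^m .$$

The point of the construction is that a piece achieves its best gain almost anywhere.

**Lemma 8.** Let $u$ be a piece with at most $t$ tokens, where $t\ge1$. Every window of length at least $Ct$ has a factor that admits a labelling by $u$ of gain $g(u)$.

*Proof.* If $g(u)=0$, take the empty factor. Otherwise, let $f$ be a labelling by $u$ of a window $y$, with gain $g(u)>0$. We first show that its number $M$ of marks is at most $4t$.

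If $\alpha=b$, at most $t$ labels are $a$. As the gain is positive, fewer than $t$ labels are $\bot$.

If $\alpha=a$, consider the maximal intervals of marked positions. At most $t$ of them contain a label $b$, since labels that come from the same token are separated only by $\bot$'s. By (B3), such an interval of length $\nu$ gains at most $2(\nu+2)/3-\nu=(4-\nu)/3$. Any other interval of length $\nu$ gains at most $-\nu$. Thus $0<g(u)\le(4t-M)/3$.

Let $i\ge1$ be least such that $(Q/2)^i\ge4t$. We may assume $Ct\le\ell$, as otherwise there is nothing to prove. Since $Q+2\le3Q/2$, we have $\ell\le3^{m+1}(Q/2)^m$. This gives $4t\le(Q/2)^{m-1}$, so $i<m$. Moreover,

$$2L_{i+1}=6(Q+2)^2(Q+2)^{i-1}\le6(Q+2)^2\,3^m(Q/2)^{i-1}\le Ct .$$

By (B2), every window of length at least $Ct$ contains $T_i$.

Extend $f$ with $\alpha$'s to a whole string of $\mathcal F$ that contains $y$, and apply Lemma 7 at level $i$. From the resulting labels of $T_i$, remove the leading and trailing $\alpha$'s, together with the letters they label. The gain is unchanged. What is left arises from $f$ by erasing $\alpha$'s, so it is a labelling by $u$ of a factor of $T_i$. Its gain is at least $g(u)$, and hence equal to it. ∎

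Since tokens can be moved, a long stretch of the query can be lengthened or shortened like a spring, and some of its background letters are useless.

**Lemma 9.** Let $R=2^D\ge\ell$. Suppose that $w$ has fewer than $R$ tokens and $|w|_\alpha\ge2C(D+2)R$. Then some letter $\alpha$ can be erased from $w$ without changing $\mathrm{cost}(x,w)$ for any $x\in\mathcal F$.

*Proof.* Append empty tokens and gaps until there are exactly $R$ gaps. Place the gaps, in order, at the leaves of a complete binary tree. Let $H(P)$ be the total length of the gaps below a node $P$. At each inner node, call *heavy* a child with the larger $H$, breaking ties once and for all.

Following heavy children from the root gives nodes $P_D,\dots,P_0$, where $P_d$ has height $d$ and

$$H(P_d)\ge2C(D+2)2^d.\tag{3}$$

The leaf $P_0$ is a gap $\gamma$. We erase one $\alpha$ from $\gamma$, and write $u'$ for what is left of a piece $u$. Thus $u'=u$ unless $u$ contains $\gamma$.

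Call $u$ a *spring on $[l,h]$* if every window whose length lies in $[l,h]$ has a labelling by $u'$ of gain at least $g(u)$. The interval may be empty. A gap of length $h$ is a spring on $[0,h-1]$.

*Claim 1.* Let $u=u_1vu_2$, where $v$ has $t\ge1$ tokens and does not contain $\gamma$. Suppose that each $u_j$ is a spring on $[l_j,h_j]$, with $h_j-l_j\ge Ct$. Then $u$ is a spring on $[l_1+l_2+Ct,\ h_1+h_2-Ct]$.

Indeed, a window with such a length can be written $y_1y_0y_2$, with $|y_0|=Ct$ and $l_j\le|y_j|\le h_j-Ct$ for $j=1,2$. By Lemma 8, $v$ labels a factor of $y_0$ with gain $g(v)$. The parts of the window to the left and right of this factor have lengths in $[l_1,h_1]$ and $[l_2,h_2]$. Label them by $u_1'$ and $u_2'$. The total gain is at least $g(u_1)+g(v)+g(u_2)\ge g(u)$.

*Claim 2.* Let $e_d=(1+2Cd)2^d$, and let $t(u)$ count the tokens of $u$, empty ones included. To each node $P$ of height $d$ we can assign a piece $u_P$ such that:

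- $u_P$ begins and ends with gaps below $P$;
- $u_P$ contains the piece assigned to the heavy child of $P$, if $d>0$;
- $u_P$ is a spring on $[C\,t(u_P),\ H(P)-e_d]$.

A leaf is assigned its own gap. Now let $P$ have children $P'$ (heavy) and $P''$ of height $d$, and note that $e_{d+1}=2e_d+4C2^d$.

If $H(P'')<e_d+4C2^d$, take $u_P=u_{P'}$. This works because $H(P)-e_{d+1}\le H(P')-e_d$.

Otherwise, both children's intervals have length at least $3C2^d$, because their pieces have fewer than $2^d$ tokens. The piece $v$ between $u_{P'}$ and $u_{P''}$ has at least one and fewer than $2^{d+1}$ tokens. It does not contain $\gamma$: if $\gamma$ is below $P$, it is reached through heavy children, and so lies in $u_{P'}$. Let $u_P$ consist of the two pieces and $v$. By Claim 1, it is a spring on $[C\,t(u_P),\ H(P)-2e_d-C\,t(v)]$, which contains the required interval.

*The lemma itself.* Write $u_d=u_{P_d}$. These pieces are nested, and $u_0=\gamma$. By (3), $H(P_d)-e_d\ge C2^{d+1}$. So $u_0$ is a spring on $[0,2C]$, and $u_d$ is a spring on $[C2^d,C2^{d+1}]$ for $d\ge1$.

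Take $x\in\mathcal F$ and an optimal labelling of $x$ by $w$. If it uses no letter of $\gamma$, it is also a labelling by $w'$. Otherwise, let $y_d$ be the shortest factor of $x$ that contains all the positions labelled from $u_d$. The lengths $|y_d|$ are non-decreasing, and $|y_D|\le\ell\le C2^{D+1}$.

Choose the least $d$ such that $|y_d|\le C2^{d+1}$. If $d\ge1$, then $|y_d|\ge|y_{d-1}|>C2^d$. In every case, $|y_d|$ lies in the interval on which $u_d$ is a spring. The present labels of $y_d$ form a labelling by $u_d$, so they gain at most $g(u_d)$. Replace them with a labelling by $u_d'$ that gains at least $g(u_d)$. We obtain a labelling of $x$ by $w'$ of no greater cost.

Hence $\mathrm{cost}(x,w')\le\mathrm{cost}(x,w)$, and the reverse inequality always holds. ∎

**Proposition 3.** Every $w\in\{a,b\}^*$ has a subsequence $w^*$ of length $O(C^2\ell\log^2(C\ell))$ such that $\mathrm{cost}(x,w^*)=\mathrm{cost}(x,w)$ for all $x\in\mathcal F$. The constant is absolute.

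*Proof.* If $w$ has at least $2\ell$ runs, take an alternating subsequence of length $2\ell$. It contains every string of length $\ell$ as a subsequence, so all the costs are 0.

Otherwise $w$ has at most $\ell$ runs of $b$. Apply Lemma 9 repeatedly, with $\alpha=a$ and $R$ the power of two in $(\ell,2\ell]$. This leaves fewer than $A=4C\ell(\log\ell+3)$ letters $a$. Then apply it repeatedly with $\alpha=b$ and $R$ the power of two in $(A,2A]$. This leaves $O(CA\log A)$ letters $b$. ∎

### 5.3 Behaviour of the Oracle

**Theorem 3.** Let $\Sigma=\{a,b\}$, and let $n$ and $r$ be any integers with $\mu=\min(n,r)$ sufficiently large. There is a rule for choosing corrections with the following property. If a Learner asks at most $T$ CQ and identifies each ball $B_r(o)$ with $|o|=n$ with probability at least $1/2$, then

$$T\ge\mu\cdot2^{-12\sqrt{\log\mu}} .$$

This holds even if he knows $n$ and $r$, and has no limit on time or on the length of his queries.

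*Proof.* Put $s=\lfloor\sqrt{\log\mu}\rfloor$, $Q=2^s$ and $m=s-9$. Then

$$\ell=3(Q+2)^m=O(Q^m),\qquad C=O(Q^{3.6}),\qquad \log(C\ell)=O(s^2).$$

For large $\mu$, both $\ell$ and the bound of Prop. 3 are therefore at most $Q^{m+9}=2^{s^2}\le\mu$. Fix a choice of $w^*$ for every string $w$, and a shortest derivation between any two strings. We consider the centres $o=xv$, where $x\in\mathcal F$ and $v=a^{n-\ell}$. On other targets, the Oracle may choose her corrections freely.

*Claim: on these targets, she can answer each query $w$ from a list of at most $(2\ell+1)^2$ answers that does not depend on $x$.*

We have $\mathrm{cost}(o,w)=\min_j(\varphi(j)+\psi(j))$, where

$$\varphi(j)=\mathrm{cost}(x,w[1..j]),\qquad\psi(j)=\mathrm{cost}(v,w[j+1..|w|]).$$

The function $\varphi$ is non-increasing, with values in $[0,2\ell]$. The function $\psi$ is non-decreasing and does not depend on $x$. Let $j$ be the largest minimiser. Then $\psi(0)\le\psi(j)\le\psi(0)+2\ell$. Moreover, $j$ is the last index at which $\psi$ takes the value $\psi(j)$, as otherwise $j+1$ would be a minimiser too. So the pair $(j,\varphi(j))$ takes at most $(2\ell+1)^2$ values as $x$ varies.

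Write $w=w_1w_2$ with $|w_1|=j$, and put $y=w_1^*v$. By (1) and Prop. 3,

$$e:=d(x,w_1^*)=|w_1^*|-\ell+\varphi(j),\qquad d(o,w)=e+(|w_1|-|w_1^*|)+d(v,w_2).$$

Thus $y$, $e$ and $d(o,w)$ depend only on $w$ and the pair. Also $e\le\max(\ell,|w_1^*|)\le r$.

We have $d(o,y)\le e$. Since $w_1^*\preceq w_1$, we also have $d(y,w)\le d(o,w)-e$. By the triangle inequality, both are equalities.

If $d(o,w)\le r$, she answers YES. Otherwise she returns the string $z$ reached after $r-e$ steps of the fixed derivation from $y$ to $w$. Then $d(o,z)\le r$ and $d(z,w)=d(o,w)-r$, so $z$ is a correction. Her answer depends only on $w$ and the pair, which proves the claim.

Once the Learner's random choices are fixed, he has at most $(2\ell+1)^{2T}$ possible outputs on these $2^{Q^m}$ distinct balls. On average he identifies at least half of them, so

$$T\ge\frac{Q^m-1}{2\log(2\ell+1)} .$$

Finally, $\log\mu<(s+1)^2$ gives $Q^m=2^{s^2-9s}>\mu\,2^{-11s-1}$, and the denominator is $O(s^2)$. Hence $T\ge\mu\,2^{-12s}$ for large $\mu$. ∎

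Together with Theo. 2, this gives:

**Corollary 1.** Fix a polynomial $q$. Over two letters, the worst-case number of CQ needed to identify a ball with centre length $n$ and radius $r\le q(n)$ is $\min(n,r)^{1-o(1)}$, as $\min(n,r)\to\infty$. This holds for deterministic and for randomised Learners.

## 6 Discussion and Conclusion

The linear bound of [1] can be replaced by one that involves only the radius. Over two letters, the cost of learning a good ball is governed by the smaller of its radius and the length of its centre, up to a subpolynomial factor. Although each correction is a whole string, the Oracle can confine it to $O(\log\mu)$ bits of information about a hard centre. Three questions remain open.

The first is the gap between $\mu/2^{O(\sqrt{\log\mu})}$ and $\mu/\log\mu$. The loss comes from balancing the spacing $Q$ of the blocks against a constant factor lost at each level of Lemma 7. We do not know whether it is inherent.

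The second concerns larger alphabets, for which we have proved upper bounds only. If a third letter serves as background, a copy of a window achieves its best gain only where that window occurs, and Lemma 8 fails. An extra letter might therefore allow a polynomial saving.

The third concerns the approximate Oracle studied experimentally in [1]. Our algorithms assume exact corrections, and Lemma 6 relies on exact distances. It would be useful to know how much of their saving survives when corrections are only nearly closest.
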